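\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill $\Box$\end{trivlist}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nul}{\mathcal{N}}

\begin{document}

\title{Pointwise convergence of the dynamical systems\\ gradient method for periodic motion blur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The gradient version of the Dynamical Systems Method (DSM) converges in norm. Its convergence almost everywhere is studied for a $1$-periodic signal blurred by a uniform motion of length $a\in(0,1)$. With exact data, the method converges almost everywhere for every minimal-norm solution $y\in L^2$ if and only if $a$ is rational. For every irrational $a$ the condition $\sum|\hat y(n)|^2\log\log(16+|n|)<\infty$ is sufficient. No nondecreasing weight of smaller order is sufficient, even for continuous $y$. The same results hold for Variational Regularization. They also hold for the DSM stopped by the discrepancy principle, if the noise is $\delta$ times a fixed function. For circulant systems with $N$ pixels, the norm of the associated maximal operator is of order $\sqrt{\log\log N}$ for the worst blur length. In $L^2(\mathbb R)$ the method with exact data always converges almost everywhere.
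\end{abstract}

\section{Introduction}

The Dynamical Systems Method (DSM) replaces an operator equation by a Cauchy problem whose trajectory tends to a solution, see \cite{Ramm}. For a linear equation $Au=f$ in a Hilbert space $H$, its gradient version is
\begin{equation}\label{dsm}
\dot u(t)=-A^*(Au(t)-f),\qquad u(0)=0 .
\end{equation}
This flow goes back to Showalter \cite{Sh}. It converges in norm to the solution $y$ orthogonal to $\Nul:=\{u:Au=0\}$. Hoang and Ramm \cite{HR} justified a discrepancy principle for it and applied it to image restoration. There the image is assumed periodic, so that the Fourier transform diagonalizes the blur, and motion blur is one of the examples they name.

A restored image is looked at point by point, and convergence in norm does not say what happens at a given point. We ask: {\it does the restored image $u(t,x)$ converge to $y(x)$ for almost every $x$?} The purpose of this paper is to answer this question for motion blur.

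Let $\mathbb T=\mathbb R/\mathbb Z$, $H=L^2(\mathbb T)$, $0<a<1$, and
\begin{equation}\label{blur}
(Au)(x)=\frac1a\int_{-a/2}^{a/2}u(x-s)\,ds .
\end{equation}
The operator $T:=A^*A$ has eigenfunctions $e_n(x)=e^{2\pi\mathrm{i}nx}$ and eigenvalues
$$
\lambda_0=1,\qquad \lambda_n=\Big(\frac{\sin\pi na}{\pi na}\Big)^2,\quad n\ne0 .
$$
We prove that $u(t,x)\to y(x)$ almost everywhere (a.e.) if $a$ is rational, or if
\begin{equation}\label{weyl}
\sum_n|\hat y(n)|^2L(|n|)<\infty,\qquad L(s):=\log\log(16+s).
\end{equation}
For all $a$ and $y$ we prove that
\begin{equation}\label{growth}
u(t,x)=o\big(\sqrt{\log\log t}\,\big)\quad\text{a.e. as } t\to\infty .
\end{equation}
Both \eqref{weyl} and \eqref{growth} are sharp for {\it every} irrational $a$. In particular, for each such $a$ there is a continuous signal whose restoration from exact data is unbounded at almost every point.

The question does not seem to have been considered before. Johnstone and Raimondo \cite{JR} related the minimax $L^2$ rates for \eqref{blur} in white noise to the Diophantine properties of $a$. The threshold \eqref{weyl}, in contrast, is the same for all irrational numbers. Modified regularization methods which approximate in $L^\infty$ are studied in \cite{AAG}.

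The general theory of orthogonal series gives only a partial answer. The Menshov--Rademacher theorem, applied to dyadic spectral blocks as in the Kaczmarz--Menshov summability theorem (see \cite{Al}), yields convergence a.e.\ with the weight $L(1/\lambda_n)^2$. This is at least of the order of the square of the weight in \eqref{weyl}, and for Liouville numbers $a$ it can be far larger. Rearranged Fourier series can diverge a.e., even for continuous functions \cite{KM,Za,Ta}. In these examples the rearrangement is constructed for the purpose, whereas here the order of the frequencies is dictated by $A$.

Our starting point is that $a\sqrt{\lambda_n}$ is comparable to the slope of the planar vector $(|n|,\mathrm{dist}(na,\mathbb Z))$. For irrational $a$ the two coordinates can be prescribed almost independently. The flow then behaves like the summation of a double Fourier series over expanding sectors. The closest earlier results therefore concern directional singular integrals in the plane, and we borrow two ideas from that subject. The lower bound adapts Karagulyan's tree construction \cite{K1}, whose ordering is due to Nikishin and Ul'yanov \cite{NU}. A different passage from the plane to the circle is used in \cite{K2}. The upper bound uses the Chang--Wilson--Wolff inequality \cite{CWW} in the manner of \cite{GHS,DD}.

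The new results are the convergence theorem (Theorem~\ref{thm1}), its sharpness (Theorem~\ref{thm2}), and their transfer to the discrepancy principle for noise of a fixed shape (Theorem~\ref{thm3}). Section~\ref{sec3} treats circulant matrices and the nonperiodic problem. Apart from standard facts, the proofs rely only on classical maximal inequalities and on the existence and uniqueness of the stopping time in \cite{HR}.

\section{Results}

Signals are real-valued. The letter $c$ denotes positive absolute constants, which may change from line to line, and $|E|$ is the measure of a set $E$. Let $d(s)$ be the distance from $s$ to the nearest integer, and put
$$
\mu_n:=\frac{d(na)}{|n|}\quad(n\neq0),\qquad \omega(s):=\min(s,1/s)\quad(s>0).
$$
Since $2d(s)\le|\sin\pi s|\le\pi d(s)$, one has
\begin{equation}\label{eig}
\lambda_0=1,\qquad\lambda_{-n}=\lambda_n,\qquad \tfrac12\mu_n\le a\sqrt{\lambda_n}\le2\mu_n\quad(n\ne0).
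\end{equation}
No other property of the eigenvalues is used in Sections~\ref{sec21} and~\ref{sec22}.

For $f=Ay$ the solution of \eqref{dsm} is
$$
u(t)=U_ty:=\sum_n\big(1-\rho(t\lambda_n)\big)\hat y(n)e_n,
$$
where $\rho(s)=e^{-s}$. The Variational Regularization (VR) solution $(T+t^{-1}I)^{-1}A^*f$ is given by the same formula with $\rho(s)=1/(1+s)$. In both cases
\begin{equation}\label{rho}
0\le\rho(s)\le1,\qquad1-\rho(s)\le s,\qquad\rho(s)\le1/s,\qquad|s\rho'(s)|\le\omega(s).
\end{equation}
All statements except Theorem~\ref{thm3} apply to both methods. Since $\lambda_n\le(an)^{-2}$, the function $U_ty(x)$ is continuous in $x$ and continuously differentiable in $t$, and
\begin{equation}\label{sup}
\|U_ty\|_\infty\le c_at\|y\|,\qquad c_a:=\Big(\sum\lambda_n^2\Big)^{1/2}.
\end{equation}
Denote $\M y:=\sup_{t>0}|U_ty|$.

For $j\ge0$ let $y_j$ be the part of the Fourier series of $y$ with $2^j\le|n|<2^{j+1}$. Put
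$$
S_ky:=\sum_{0\le j<k}y_j,\qquad B_ly(x):=2^{-l}\sum_{i=0}^{2^l-1}y(x+ia),\qquad\B y:=\sup_{l\ge0}|B_ly|,
$$
so that $S_k=0$ for $k\le0$. We use Kolmogorov's theorem on lacunary partial sums \cite[Ch.~XIII, \S1]{Zy} and Wiener's dominated ergodic theorem \cite{Wi}. They state that for every real or complex $y\in L^2$,
\begin{equation}\label{classical}
\big\|\sup_k|S_ky|\big\|\le c\|y\|,\qquad\|\B y\|\le c\|y\|.
\end{equation}

\subsection{Exact data: convergence}\label{sec21}

The following lemma adapts the argument of \cite{GHS,DD} to the averages $B_l$.

\begin{lem}\label{lem1}
Let $F_k=\sum_j\alpha_{kj}B_{l(k,j)}y_j$, $k=1,2,\dots$, be finite sums, where $\alpha_{kj}\in[-1,1]$ and $l(k,j)\ge0$ are arbitrary integers. Then
$$
\Big\|\sup_k\frac{|F_k|}{\sqrt{\log(k+2)}}\Big\|\le c\|y\|.
$$
\end{lem}

\begin{proof}
For $\theta\in\mathbb T$ and $i\ge0$, divide $\mathbb T$ into $2^i$ equal half-open arcs, starting at $\theta$. Call them the arcs of generation $i$. Let $E_i$ be the averaging over these arcs, and put
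$$
D_i:=E_{i+1}-E_i,\qquad QF:=\Big(\sum_i|D_iF|^2\Big)^{1/2},\qquad\widetilde F:=\sup_i|E_iF|.
$$

Let us find a common majorant of the functions $QF_k$. Denote $G_{ij}:=\sup_l|D_iB_ly_j|$, and let $\|\cdot\|_*$ be the norm in $L^2(dx\,d\theta)$. We claim that
\begin{equation}\label{Gij}
\|G_{ij}\|_*\le c\,2^{-|i-j|}\|y_j\|.
\end{equation}
For smooth $g$ one has $|D_ig|\le2^{-i}E_i|g'|$. Hence $G_{ij}\le2^{-i}E_i\B(y_j')$. Since $\|y_j'\|\le c2^j\|y_j\|$, this and \eqref{classical} give \eqref{Gij} for $i\ge j$.

Let $Y_j$ be the antiderivative of $y_j$ with mean zero, so that $\|Y_j\|\le2^{-j}\|y_j\|$. On an arc $[b,b')$ of generation $i$,
$$
\sup_l|E_iB_ly_j|\le2^i\big(\B Y_j(b)+\B Y_j(b')\big).
$$
Squaring and integrating in $x$ and $\theta$, one gets
$$
\big\|\sup_l|E_iB_ly_j|\big\|_*\le2^{i+1}\|\B Y_j\|\le c2^{i-j}\|y_j\|.
$$
Applied to $E_i$ and $E_{i+1}$, this gives \eqref{Gij} for $i<j$.

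Put $G:=(\sum_i(\sum_jG_{ij})^2)^{1/2}$. Then $QF_k\le G$ for all $k$. By \eqref{Gij} and Young's inequality for sequences, $\|G\|_*\le c\|y\|$. Fix $\theta$ for which $\|G\|\le c\|y\|$.

Next, if $F$ is real and continuous with mean zero, $s>0$ and $0<\epsilon\le1/2$, then
\begin{equation}\label{cww}
|\{|F|>2s,\ QF\le\epsilon s\}|\le2e^{-1/(8\epsilon^2)}\,|\{\widetilde F>s\}|.
\end{equation}
This is the inequality of \cite{CWW}, and we recall its proof. The set $\{\widetilde F>s\}$ contains $\{|F|>2s\}$. It is the disjoint union of the maximal arcs $I$ on which the mean $F_I$ satisfies $|F_I|>s$. If such an arc meets $\{QF\le\epsilon s\}$, then $|F_I|\le3s/2$ by maximality. The function $D_iF$ takes opposite constant values on the two halves of each arc of generation $i$. Therefore the inequality $\cosh z\le e^{z^2/2}$, used once for each generation, and Fatou's lemma give
$$
\int_I\exp\Big(\beta(F-F_I)-\frac{\beta^2}2(QF)^2\Big)dx\le|I|,\qquad\beta\in\mathbb R.
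$$
On the part of $I$ that is counted on the left side of \eqref{cww} one has $|F-F_I|>s/2$. Chebyshev's inequality with $\beta=\pm1/(2\epsilon^2s)$ and summation over $I$ yield \eqref{cww}.

Let $\gamma_k:=\sqrt{\log(k+2)}>1$. Apply \eqref{cww} to $F_k$, with $s\gamma_k$ in place of $s$ and $\epsilon=1/(4\gamma_k)$. One obtains
$$
|\{\sup_k|F_k|/\gamma_k>2s\}|\le|\{G>s/4\}|+2\sum_k(k+2)^{-2}|\{\widetilde F_k>s\}|.
$$
Multiply by $s$ and integrate over $s>0$. The lemma follows, because $\|\widetilde F_k\|\le2\|F_k\|\le2\|y\|$ by Doob's inequality.
\end{proof}

\begin{thm}\label{thm1}
For every $a\in(0,1)$ and $y\in H$,
\begin{align}
\|\M y\|^2&\le c\sum_n|\hat y(n)|^2L(|n|),\label{max1}\\
\Big\|\sup_{t>0}\frac{|U_ty|}{\sqrt{L(t/a^2)}}\Big\|&\le c\|y\|.\label{max2}
\end{align}
If $a=p/q$ with positive integers $p,q$, then also
\begin{equation}\label{max3}
\|\M y\|^2\le c\,L(q)\|y\|^2 .
\end{equation}
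Consequently, \eqref{growth} always holds. If $y\perp\Nul$, and either $a$ is rational or \eqref{weyl} holds, then $\lim_{t\to\infty}u(t,x)=y(x)$ a.e.
\end{thm}

\begin{proof}
Since $U_t$ vanishes on $\Nul$ and $|U_t1|\le1$, it suffices to prove the three inequalities when $y\perp\Nul$ and $\hat y(0)=0$. Then $\mu_n>0$ whenever $\hat y(n)\ne0$. Note that
\begin{equation}\label{om}
\sum_{k\in\mathbb Z}\omega(2^ks)^2\le c,\qquad s>0.
\end{equation}

{\it Step 1: reduction to projections.} For $k\in\mathbb Z$ let $\Pi_k$ be the projection onto the frequencies $n\neq0$ with $\mu_n\le2^{-k}$. Put $v(\tau):=y-U_{a^2\tau^2}y$. By \eqref{eig} and \eqref{rho}, the $n$-th Fourier coefficient of $v(2^k)-\Pi_ky$ has modulus at most $4\omega(2^k\mu_n)|\hat y(n)|$. Parseval's identity, \eqref{om} and the last inequality in \eqref{rho} give
$$
\sum_{k\in\mathbb Z}\|v(2^k)-\Pi_ky\|^2+\int_0^\infty\|\tau v'(\tau)\|^2\frac{d\tau}\tau\le c\|y\|^2 .
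$$
By the Cauchy inequality,
$$
\sup_{2^k\le\tau\le2^{k+1}}|v(\tau)-\Pi_ky|^2\le2|v(2^k)-\Pi_ky|^2+2\int_{2^k}^{2^{k+1}}|\tau v'(\tau)|^2\frac{d\tau}\tau .
$$
Moreover, $\mu_n\le1/(2|n|)$, so $\Pi_ky=y-S_ky+\Pi_kS_ky$. These relations and \eqref{classical} show that there is a function $\Phi$ with $\|\Phi\|\le c\|y\|$ such that
\begin{equation}\label{red1}
|U_ty|\le|\Pi_kS_ky|+\Phi,\qquad a^24^k\le t\le a^24^{k+1},\quad k\in\mathbb Z.
\end{equation}
The first term on the right vanishes for $k\le0$.

{\it Step 2: reduction to ergodic averages.} One has $B_le_n=b_l(n)e_n$, where
$$
|1-b_l(n)|\le\pi2^ld(na),\qquad|b_l(n)|\le\frac1{2^{l+1}d(na)}.
$$
If $2^j\le|n|<2^{j+1}$, then $2^{k-j}d(na)$ lies between $2^k\mu_n$ and $2^{k+1}\mu_n$. Hence, for $j<k$, the multiplier of $\Pi_k-B_{k-j}$ at $n$ has modulus at most $2\pi\omega(2^k\mu_n)$. By \eqref{om}, for any sets $J_k\subset\{0,\dots,k-1\}$,
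\begin{equation}\label{red2}
\sum_{k\ge1}\Big\|\sum_{j\in J_k}\Pi_ky_j-W_k\Big\|^2\le c\|y\|^2,\qquad W_k:=\sum_{j\in J_k}B_{k-j}y_j .
\end{equation}

{\it Step 3: proof of \eqref{max2}.} Take $J_k=\{0,\dots,k-1\}$ and apply Lemma~\ref{lem1} to $F_k=W_k$. Since $\log(k+2)\le cL(t/a^2)$ for $t\ge a^24^k$, estimates \eqref{red1} and \eqref{red2} imply \eqref{max2}.

{\it Step 4: proof of \eqref{max3}.} Let $\ell:=\lceil\log_2q\rceil$. If $\hat y(n)\ne0$, then $d(na)\ge1/q$. Hence $\Pi_ky_j=0$ for $j<k-\ell$. Take $J_k=\{j\ge0:k-\ell\le j<k\}$. For each $i\ge0$, renumber the functions $W_k$ with $i\ell<k\le(i+1)\ell$ from $1$ to $\ell$. Lemma~\ref{lem1} gives
$$
\Big\|\max_{i\ell<k\le(i+1)\ell}|W_k|\Big\|^2\le c\log(\ell+2)\sum_{|j-i\ell|<\ell}\|y_j\|^2 .
$$
Summing over $i$ and using \eqref{red1} and \eqref{red2}, one gets \eqref{max3}.

{\it Step 5: proof of \eqref{max1}.} For $k\ge1$ put $\kappa=\kappa(k):=\lfloor(k-1)/2\rfloor$ and $J_k:=\{\kappa,\dots,k-1\}$. Then
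\begin{equation}\label{split}
\Pi_kS_ky=\Pi_kS_\kappa y+\sum_{j\in J_k}\Pi_ky_j .
\end{equation}
For $j\in J_k$ one has $\log(k+2)\le2\log(j+2)$. We may assume \eqref{weyl}. Apply Lemma~\ref{lem1} to the function $\sum_j\sqrt{2\log(j+2)}\,y_j$, with
$$
\alpha_{kj}=\Big(\frac{\log(k+2)}{2\log(j+2)}\Big)^{1/2},\qquad l(k,j)=k-j,\qquad j\in J_k.
$$
This yields
$$
\big\|\sup_k|W_k|\big\|^2\le c\sum_j\log(j+2)\|y_j\|^2\le c\sum_n|\hat y(n)|^2L(|n|).
$$
Together with \eqref{red2}, this controls the last sum in \eqref{split}.

The term $\Pi_kS_\kappa y$ consists of low frequencies with very small eigenvalues. Let us show that all of them come from one rational approximation of $a$. For $n\ne0$ choose an integer $p_n$ nearest to $na$ and put $r_n:=p_n/n$. Then $\mu_n=|a-r_n|$. If $0<|n|,|n'|<2^\kappa$ and $\mu_n,\mu_{n'}\le2^{-k}$, then
$$
|r_n-r_{n'}|\le2^{1-k}\le2^{-2\kappa}<\frac1{|nn'|},
$$
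and therefore $r_n=r_{n'}$. For $r\in\mathbb Q$ let $y^{(r)}:=\sum_{r_n=r}\hat y(n)e_n$. These functions are mutually orthogonal, and $\mu_n$ is constant on the frequencies of each of them. Hence $\Pi_kS_\kappa y$ is either zero or equal to $S_\kappa y^{(r)}$ for a single $r$. By \eqref{classical},
$$
\big\|\sup_k|\Pi_kS_{\kappa(k)}y|\big\|^2\le\sum_r\big\|\sup_i|S_iy^{(r)}|\big\|^2\le c\sum_r\|y^{(r)}\|^2=c\|y\|^2 .
$$
Now \eqref{max1} follows from \eqref{red1} and \eqref{split}.

{\it Step 6: convergence.} Let $y\perp\Nul$, and let $g$ be a symmetric partial sum of its Fourier series. Then $U_tg\to g$ uniformly, so
$$
\limsup_{t\to\infty}|U_ty-y|\le\M(y-g)+|y-g| .
$$
By \eqref{max1} or \eqref{max3}, the norm of the right side can be made arbitrarily small. Hence the left side vanishes a.e. The same argument with \eqref{max2} gives \eqref{growth}.
\end{proof}

\subsection{Exact data: divergence}\label{sec22}

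One rational approximation of $a$ with a large denominator is enough to produce a large overshoot at most points.

\begin{lem}\label{lem2}
For every $\epsilon\in(0,1)$ there is $q_0(\epsilon)$ with the following property. Let $p,q$ be coprime integers with $q\ge q_0(\epsilon)$ and $|a-p/q|\le q^{-2}$. Then there are a real trigonometric polynomial $g\perp\Nul$ of degree at most $q^2$, with $\|g\|_\infty\le1$, and a set $E\subset\mathbb T$ with $|E|\le\epsilon$, such that
\begin{equation}\label{big}
\sup_{0<t\le q^4}U_tg(x)\ge\frac1{24}\sqrt{\epsilon L(q)},\qquad x\notin E.
\end{equation}
For every integer $N>2q^2$, the set $E$ contains at most $\epsilon N$ of the points $i/N$, $0\le i<N$.
\end{lem}

\begin{proof}
Let $m$ be the largest integer with $m^32^{m+1}\le\log_2q$. Put
$$
\nu:=2^m,\qquad R:=2^{m^2},\qquad K:=R^{2\nu},\qquad b:=\big\lceil5\sqrt{m/\epsilon}\,\big\rceil .
$$
Then $K^m\le q$, and $L(q)=m\log2+O(\log m)$. Choose $q_0(\epsilon)$ so large that
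\begin{equation}\label{par}
m\ge100,\qquad m\ge L(q),\qquad b\le m/5,\qquad2m\nu^{-1/2}\le\epsilon/20 .
\end{equation}

{\it Step 1: a tree of polynomials.} Consider the words $v=(v_1,\dots,v_j)$ with $v_i=\pm1$ and length $|v|=j\le m$, including the empty word. Words of length $m$ are called leaves and are denoted by $z$. The other words are called nodes. Write $v'\prec v$ if $v'$ is a proper initial segment of $v$. Define
$$
\sigma(v):=\nu+\sum_{i=1}^{|v|}v_i2^{m-i}.
$$
For a node, $\sigma$ is even and lies in $[2,2\nu-2]$. For a leaf, $\sigma$ is odd and lies in $[1,2\nu-1]$. Also,
\begin{equation}\label{order}
\text{if } v\prec z, \text{ then }\quad\sigma(v)<\sigma(z)\iff z_{|v|+1}=1 .
\end{equation}

For a node $v$ of length $j$ put
$$
X_j:=qK^j,\qquad\beta_v:=q^{-1}K^{j+1}R^{-\sigma(v)}.
$$
Then $R^2K^j\le q\beta_v\le R^{-2}K^{j+1}$. Consequently,
\begin{equation}\label{beta}
\beta_v\le R^{-2},\qquad q^{-1}\le R^{-2}\beta_v,\qquad\beta_{v'}\le R^{-2}\beta_v\quad\text{for }v'\prec v.
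\end{equation}
The points $X_ja+ip/q$, $0\le i<q$, are equally spaced modulo $1$. They differ from $(X_j+i)a$ by less than $1/q$. So one can choose an integer $n_v$ such that
\begin{equation}\label{nv}
X_j\le n_v<2X_j,\qquad d(n_va-\beta_v)\le2/q .
\end{equation}

Let $\psi$ be the following Fej\'er mean of $\operatorname{sign}\sin2\pi x$:
$$
\psi(x):=\frac4\pi\sum_{0<k<\nu,\ k\text{ odd}}\Big(1-\frac k\nu\Big)\frac{\sin2\pi kx}k .
$$
Then $|\psi|\le1$, the mean of $\psi$ is zero, and
\begin{equation}\label{psi}
1-\|\psi\|^2\le\frac8{\pi^2}\sum_{k\ge1}\frac{\min(1,2k/\nu)}{k^2}\le\frac8{\pi^2}\sum_{k\ge1}\frac{\sqrt{2k/\nu}}{k^2}\le4\nu^{-1/2}.
\end{equation}
Put $\phi_\emptyset:=1$, and for every node $v$ define
$$
\phi_{(v,\pm1)}(x):=\phi_v(x)\frac{1\pm\psi(n_vx)}2,\qquad h_v(x):=\phi_v(x)\psi(n_vx).
$$
The functions $\phi_{(v,1)}$ and $\phi_{(v,-1)}$ have sum $\phi_v$ and difference $h_v$. Therefore
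\begin{equation}\label{unity}
\phi_z\ge0,\qquad\sum_z\phi_z=1,\qquad h_v=\sum_{z:\,v\prec z}z_{|v|+1}\phi_z .
\end{equation}

{\it Step 2: the method recovers the $h_v$ in the order of $\sigma(v)$.} Let $|v|=j<m$. Every frequency of $h_v$ has the form
$$
n=kn_v+\sum_{v'\prec v}k_{v'}n_{v'},\qquad1\le|k|<\nu,\quad|k_{v'}|<\nu .
$$
The sum over $v'$ has modulus at most $2m\nu X_j/K<X_j/2$. Thus
\begin{equation}\label{deg}
\deg\phi_v<X_j/2,\qquad X_j/2\le|n|\le2\nu X_j\le q^2 .
\end{equation}
By \eqref{beta} and \eqref{nv}, $na$ differs modulo $1$ from $k\beta_v$ by at most $3m\nu R^{-2}\beta_v\le\beta_v/2$. Since $\nu\beta_v\le1/2$, it follows that
$$
\beta_v/2\le d(na)\le\nu\beta_v .
$$
In particular, $h_v\perp\Nul$. The ratio $\beta_v/X_j=Kq^{-2}R^{-\sigma(v)}$ depends on $v$ only through $\sigma(v)$. For a leaf $z$ put
$$
t_z:=\big(aq^2K^{-1}R^{\sigma(z)}\big)^2\le q^4 .
$$
From \eqref{eig} one gets, for every frequency $n$ of $h_v$,
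$$
\frac1{8\nu}R^{\sigma(z)-\sigma(v)}\le\sqrt{t_z\lambda_n}\le4\nu R^{\sigma(z)-\sigma(v)} .
$$
Let $V(z)$ be the set of nodes with $\sigma(v)<\sigma(z)$. By parity, $\sigma(v)\ne\sigma(z)$. By \eqref{rho}, the number $1-\rho(t_z\lambda_n)$ is therefore within $64\nu^2R^{-2}$ of $1$ if $v\in V(z)$, and within the same distance of $0$ otherwise.

The sum of the moduli of the Fourier coefficients is submultiplicative, so for $h_v$ it is at most $(2\nu)^m$. There are fewer than $\nu$ nodes. Hence, for any numbers $\alpha_v\in\{0,1\}$,
\begin{equation}\label{sep}
\Big\|U_{t_z}\sum_v\alpha_vh_v-\sum_{v\in V(z)}\alpha_vh_v\Big\|_\infty\le64\nu^3(2\nu)^mR^{-2}=2^{6+4m-m^2}\le1 .
\end{equation}

{\it Step 3: the signal.} Call a word $v$ good if $|v_1+\dots+v_i|<b$ for all $i\le|v|$. Put $\alpha_v=1$ for good nodes and $\alpha_v=0$ for the others, and define
$$
g:=\frac1b\sum_v\alpha_vh_v .
$$
By \eqref{unity}, for any set $V$ of nodes,
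\begin{equation}\label{gamma}
\sum_{v\in V}\alpha_vh_v=\sum_z\Gamma_V(z)\phi_z,\qquad\Gamma_V(z):=\sum_{v\in V,\ v\prec z}\alpha_vz_{|v|+1},\qquad|\Gamma_V(z)|\le m .
\end{equation}
If $V$ consists of all nodes, then $\Gamma_V(z)$ is the final position of the walk with steps $z_1,\dots,z_m$, stopped when it reaches $\pm b$. Thus $\|g\|_\infty\le1$.

If $z$ is a good leaf, then \eqref{order} shows that $\Gamma_{V(z)}(z)$ is the number of indices $i$ with $z_i=1$. This number is at least $(m-b)/2\ge0.4m$. Suppose that $\phi_z(x)\ge0.9$ for some good leaf $z$. Then \eqref{unity}, \eqref{sep} and \eqref{gamma} imply
$$
b\,U_{t_z}g(x)\ge0.9\cdot0.4m-0.1m-1\ge m/4 .
$$
Since $b\le6\sqrt{m/\epsilon}$ and $m\ge L(q)$, inequality \eqref{big} holds at this $x$.

{\it Step 4: the exceptional set.} Put
$$
Z:=\sum_{z\text{ good}}\phi_z^2,\qquad E:=\{Z<0.9\}.
$$
By \eqref{unity}, $Z\le\max_{z\text{ good}}\phi_z\le1$. So \eqref{big} holds outside $E$.

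By \eqref{deg}, the degree of $\phi_v^2$ is less than $n_v$. Using \eqref{psi}, one gets
$$
\int_{\mathbb T}\phi_{(v,\pm1)}^2\,dx=\frac{1+\|\psi\|^2}4\int_{\mathbb T}\phi_v^2\,dx\ge\frac{1-2\nu^{-1/2}}2\int_{\mathbb T}\phi_v^2\,dx .
$$
By Kolmogorov's maximal inequality for the simple random walk, the proportion of leaves which are not good is at most $m/b^2\le\epsilon/25$. With \eqref{par} this gives
$$
\int_{\mathbb T}Z\,dx\ge(1-\epsilon/25)(1-2\nu^{-1/2})^m\ge1-\epsilon/10 .
$$
Chebyshev's inequality for $1-Z$ yields $|E|\le\epsilon$. Finally, $\deg Z\le2q^2$. For $N>2q^2$ the mean of $Z$ over the points $i/N$ equals its integral, and the same argument proves the last assertion.
\end{proof}

\begin{thm}\label{thm2}
Let $a\in(0,1)$ be irrational. Let $w_1,w_2:[0,\infty)\to[1,\infty)$ be nondecreasing functions with $w_1(s)w_2(s)=o(\log\log s)$ as $s\to\infty$. Then there is a continuous function $y$ on $\mathbb T$ such that
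$$
\sum_n|\hat y(n)|^2w_1(|n|)<\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{U_ty(x)}{\sqrt{w_2(t)}}=+\infty\quad\text{a.e.}
$$
\end{thm}

\begin{proof}
By Dirichlet's theorem, there are reduced fractions $p/q$ with $|a-p/q|\le q^{-2}$ and arbitrarily large $q$. We choose such denominators $q_1<q_2<\dots$ inductively, with $q_i\ge q_0(2^{-i})$. Let $g_i$ and $E_i$ be given by Lemma~\ref{lem2} for $q=q_i$ and $\epsilon=2^{-i}$. Put
$$
\tau_0:=1,\qquad\tau_i:=q_i^4,\qquad\gamma_i:=\frac{2^{-i}}{\tau_{i-1}\sqrt{w_1(\tau_i)}},\qquad y:=\sum_{i\ge1}\gamma_ig_i .
$$
Let $\Lambda_i$ be the sum of the moduli of the Fourier coefficients of $\sum_{l<i}\gamma_lg_l$. The numbers $\Lambda_i$ and $\tau_{i-1}$ are fixed before $q_i$ is chosen, and $w_1(q^4)w_2(q^4)=o(L(q))$. So one can take $q_i$ so large that
\begin{equation}\label{hump}
\frac{\gamma_i}{24}\sqrt{2^{-i}L(q_i)}\ge(i+\Lambda_i+c_a)\sqrt{w_2(\tau_i)} .
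\end{equation}

The series for $y$ converges uniformly. Since $\deg g_i\le\tau_i$, one also has
$$
\Big(\sum_n|\hat y(n)|^2w_1(|n|)\Big)^{1/2}\le\sum_i\gamma_i\sqrt{w_1(\tau_i)}\le1 .
$$

Let $t\le\tau_i$. The terms with $l<i$ contribute at most $\Lambda_i$ to $|U_ty|$. By \eqref{sup}, the terms with $l>i$ contribute at most $c_a\tau_i\sum_{l>i}\gamma_l\le c_a$. By \eqref{big} and \eqref{hump}, for every $x\notin E_i$ there is $t_i=t_i(x)\le\tau_i$ such that
$$
U_{t_i}y(x)\ge i\sqrt{w_2(\tau_i)}\ge i\sqrt{w_2(t_i)} .
$$
Since $\sum|E_i|<\infty$, for almost every $x$ this holds for all large $i$. Estimate \eqref{sup} forces $t_i\to\infty$, and the theorem follows.
\end{proof}

For irrational $a$ one has $\Nul=\{0\}$, so the function $y$ in Theorem~\ref{thm2} is the unique solution of $Au=Ay$. The choice $w_2=1$ shows that \eqref{weyl} is sharp. The choice $w_1=1$ shows that \eqref{growth} is sharp. Lemma~\ref{lem2} with $a=p/q$ and $\epsilon=1/2$ shows that the order of the constant in \eqref{max3} is sharp for all reduced fractions with large $q$.

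\begin{rem}{\rm
Lemma~\ref{lem2} and Theorem~\ref{thm2} use only the first three conditions in \eqref{rho}. They therefore hold for the truncated spectral decomposition, where $\rho$ is the indicator of $[0,1)$. This gives an explicit rearrangement in the Kolmogorov--Zahorski theorem. For any irrational $a$, order the frequencies by decreasing $|\sin\pi na|/|n|$. In this order the Fourier series of some continuous function diverges a.e.}
\end{rem}

\subsection{Discrepancy principle}

In the experiments of \cite{HR} the noise is produced by scaling a vector to the required level. Accordingly, let
\begin{equation}\label{noise}
f_\delta=f+\delta\eta,\qquad f=Ay,\qquad\|\eta\|\le1,
\end{equation}
where $\eta\in H$ is arbitrary but does not depend on $\delta$. Let $u_\delta(t)$ solve \eqref{dsm} with $f_\delta$ in place of $f$, and let $C\in(1,2)$. By \cite[Theorem~3]{HR}, if $\|f_\delta\|>C\delta$, then the equation
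\begin{equation}\label{dp}
\|Au_\delta(t)-f_\delta\|=\|e^{-tT}f_\delta\|=C\delta
\end{equation}
has a unique solution $t_\delta$. The first equality uses $A=A^*$.

\begin{thm}\label{thm3}
Let $0\ne y\perp\Nul$, and let $f_\delta$ be given by \eqref{noise}. Then for almost every $x$ the upper and lower limits of $u_\delta(t_\delta,x)$ as $\delta\to0$ coincide with those of $u(t,x)$ as $t\to\infty$.

In particular, $u_\delta(t_\delta,x)\to y(x)$ a.e.\ if $a$ is rational or \eqref{weyl} holds. For the functions $y$ of Theorem~\ref{thm2} one has $\limsup_{\delta\to0}u_\delta(t_\delta,x)=+\infty$ a.e.
\end{thm}

\begin{proof}
Since $f\ne0$, the time $t_\delta$ is defined for all small $\delta$. From \eqref{dp} one gets
$$
(C-1)\delta\le\|e^{-t_\delta T}f\|\le(C+1)\delta .
$$
The function $\|e^{-tT}f\|$ is positive and nonincreasing, and it does not exceed $t^{-1/2}\|y\|$. Therefore
\begin{equation}\label{td}
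\lim_{\delta\to0}t_\delta=\infty,\qquad\delta\sqrt{t_\delta}\le\frac{\|y\|}{C-1}.
\end{equation}

Let us check that every large $t$ is a stopping time. The continuous function $\delta\mapsto\|e^{-tT}f_\delta\|-C\delta$ is positive at $\delta=0$ and nonpositive at $\delta=\|e^{-tT}f\|/(C-1)$. So it has a zero $\delta(t)>0$, with $\delta(t)\to0$ as $t\to\infty$. By uniqueness, $t_{\delta(t)}=t$ for large $t$.

It remains to prove that $u_\delta(t_\delta,x)-u(t_\delta,x)\to0$ a.e. Write $Ae_n=\varepsilon_n\sqrt{\lambda_n}\,e_n$ with $\varepsilon_n=\pm1$. Then
$$
u_\delta(t)-u(t)=\delta\sqrt t\,\zeta(t),\qquad\zeta(t):=\sum_{\lambda_n>0}\varepsilon_n\chi(t\lambda_n)\hat\eta(n)e_n,\qquad\chi(s):=\frac{1-e^{-s}}{\sqrt s}.
$$
One has $\chi(s)^2+|s\chi'(s)|^2\le c\,\omega(s)$. Since $\sum\sqrt{\lambda_n}|\hat\eta(n)|<\infty$, the function $\zeta(t,x)$ is continuously differentiable in $t>0$ for each $x$. By Parseval's identity,
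$$
\int_0^\infty\big(\|\zeta(t)\|^2+\|t\dot\zeta(t)\|^2\big)\frac{dt}t\le c .
$$
Thus, for almost every $x$, the function $s\mapsto\zeta(e^s,x)$ and its derivative belong to $L^2(\mathbb R)$. Such a function tends to zero at infinity. Together with \eqref{td}, this completes the proof.
\end{proof}

\section{Other models of motion blur}\label{sec3}

\subsection{Circulant linear algebraic systems}

In computations a signal is a function on the grid $\mathbb T_N:=\{i/N:0\le i<N\}\subset\mathbb T$. A blur over $P$ pixels, $1\le P<N$, is the circulant matrix
\begin{equation}\label{circ}
(Au)(x)=\frac1P\sum_{i=0}^{P-1}u(x-i/N),\qquad x\in\mathbb T_N .
\end{equation}
Every pixel now converges. The question is how large its values can become along the trajectory.

\begin{thm}\label{thm4}
Let $u(t)$ be the DSM or VR solution for the matrix \eqref{circ} and the exact data $f=Ay$. Then
\begin{equation}\label{disc}
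\sum_{x\in\mathbb T_N}\sup_{t>0}|u(t,x)|^2\le c\,L(N)\sum_{x\in\mathbb T_N}|y(x)|^2 .
\end{equation}
Conversely, there is an absolute constant $c'>0$ such that for every sufficiently large $N$ there are $P$ and $y\perp\Nul$, with $|y|\le1$, for which $\sup_tu(t,x)\ge c'\sqrt{L(N)}$ at no fewer than $N/2$ pixels.
\end{thm}

\begin{proof}
Put $a:=P/N$. The eigenvalues of $A^*A$ are $\lambda_0=1$ and
$$
\lambda_n=\Big(\frac{\sin\pi na}{aN\sin(\pi n/N)}\Big)^2,\qquad0<|n|\le N/2 .
$$
They satisfy \eqref{eig}. For $|n|>N/2$ keep the former $\lambda_n$. Theorem~\ref{thm1} and Lemma~\ref{lem2} apply to this sequence.

Extend $y$ to a real trigonometric polynomial of degree at most $N/2$. For even $N$, divide the highest coefficient equally between the frequencies $\pm N/2$. Then $u(t)=U_ty$ on $\mathbb T_N$, and
$$
\|y\|^2\le\frac1N\sum_{x\in\mathbb T_N}|y(x)|^2,\qquad\|y'\|\le\pi N\|y\|.
$$
Since $U_t$ commutes with differentiation, for $x'\in[x,x+1/N]$ one has
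$$
\M y(x)\le\M y(x')+\int_x^{x+1/N}\M(y')\,ds .
$$
Square this inequality, integrate in $x'$ and sum over $x\in\mathbb T_N$. By \eqref{max1},
$$
\frac1N\sum_{x\in\mathbb T_N}(\M y(x))^2\le2\|\M y\|^2+2N^{-2}\|\M(y')\|^2\le cL(N)\|y\|^2 .
$$
This gives \eqref{disc}.

For the converse let $q:=\lfloor\sqrt N/2\rfloor$, and let $P$ be an integer nearest to $N/q$. Then $|a-1/q|\le1/(2N)\le q^{-2}$ and $q^2\le N/4$. Let $y$ be the restriction to $\mathbb T_N$ of the polynomial $g$ from Lemma~\ref{lem2} with $\epsilon=1/2$. Since $L(q)\ge L(N)/2$ for large $N$, the assertion follows from \eqref{big}.
\end{proof}

\subsection{On the role of periodicity}

On the circle, the shifts of an arc by multiples of $a$ overlap again and again. On the line, the shifts of an interval of length $a$ are disjoint, and this removes the divergence.

\begin{thm}\label{thm5}
Let $A$ be defined by \eqref{blur} in $L^2(\mathbb R)$. For every $a\in(0,1)$ and $y\in L^2(\mathbb R)$, the DSM and VR solutions with exact data $f=Ay$ converge to $y$ a.e.\ as $t\to\infty$.
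\end{thm}

\begin{proof}
Now $U_t$ is the Fourier multiplier $1-\rho(t\lambda_\xi)$, where $\lambda_\xi=(\sin\pi a\xi/(\pi a\xi))^2$ is positive for almost all $\xi\in\mathbb R$. If $\hat y$ has compact support, then $\hat y\in L^1$, and $U_ty\to y$ uniformly by dominated convergence. As in Step~6 of Theorem~\ref{thm1}, it is therefore enough to prove that
\begin{equation}\label{loc}
\|\M y\|_{L^2(I)}\le c\|y\|
\end{equation}
for every interval $I$ of length $a$ and every $y$ with $\hat y=0$ on $(-1,1)$.

Steps 1 and 2 of Theorem~\ref{thm1} use only pointwise bounds for multipliers, Parseval's identity and the first inequality in \eqref{classical}. That inequality also holds on $\mathbb R$, where it is a special case of the Carleson--Hunt theorem. So \eqref{red1} and \eqref{red2} remain valid with $\xi$ in place of $n$. Take $J_k=\{0,\dots,k-1\}$. Since the intervals $I+ia$ do not overlap, the Cauchy inequality gives $\|B_lg\|_{L^2(I)}\le2^{-l/2}\|g\|$. Hence
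$$
\sum_{k\ge1}\|W_k\|_{L^2(I)}^2\le\sum_{k\ge1}\Big(\sum_{j<k}2^{-(k-j)/2}\|y_j\|\Big)^2\le c\|y\|^2,
$$
and \eqref{loc} follows.
\end{proof}

\section{Concluding remarks}

For periodic motion blur and exact data, the DSM gradient method and the VR converge almost everywhere for all minimal-norm solutions exactly when the blur length is a rational multiple of the period. For every other length, the sharp weight for convergence is $\log\log n$, and the sharp bound for growth is $o(\sqrt{\log\log t})$.

For computations these results are reassuring. Condition \eqref{weyl} holds for every signal of positive Sobolev smoothness, and in particular for every signal of bounded variation. The constant in \eqref{disc} grows very slowly, and the examples of Lemma~\ref{lem2} need grids far beyond any practical size.

Theorem~\ref{thm3} does not cover noise whose shape changes with $\delta$. Two-dimensional kernels, such as defocus, are also not treated here.

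\begin{thebibliography}{99}

\bibitem{AAG} R. Alaifari, G. S. Alberti and T. Gauksson, On $L^\infty$ stability for wave propagation and for linear inverse problems, arXiv:2410.11467.

\bibitem{Al} G. Alexits, {\it Convergence Problems of Orthogonal Series}, Pergamon Press, 1961.

\bibitem{CWW} S.-Y. A. Chang, J. M. Wilson and T. H. Wolff, Some weighted norm inequalities concerning the Schr\"odinger operators, Comment. Math. Helv. 60 (1985), 217--246.

\bibitem{DD} C. Demeter and F. Di Plinio, Logarithmic $L^p$ bounds for maximal directional singular integrals in the plane, J. Geom. Anal. 24 (2014), 375--416.

\bibitem{GHS} L. Grafakos, P. Honz\'{\i}k and A. Seeger, On maximal functions for Mikhlin--H\"ormander multipliers, Adv. Math. 204 (2006), 363--378.

\bibitem{HR} N. S. Hoang and A. G. Ramm, Dynamical systems gradient method for solving ill-conditioned linear algebraic systems, arXiv preprint, February 2008.

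\bibitem{JR} I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, Ann. Statist. 32 (2004), 1781--1804.

\bibitem{K1} G. A. Karagulyan, On unboundedness of maximal operators for directional Hilbert transforms, Proc. Amer. Math. Soc. 135 (2007), 3133--3141.

\bibitem{K2} G. A. Karagulyan, On Weyl multipliers of the rearranged trigonometric system, arXiv:2004.01003.

\bibitem{KM} A. Kolmogoroff and D. Menchoff, Sur la convergence des s\'eries de fonctions orthogonales, Math. Z. 26 (1927), 432--441.

\bibitem{NU} E. M. Nikishin and P. L. Ul'yanov, On absolute and unconditional convergence, Uspekhi Mat. Nauk 22 (1967), no.~3, 240--242.

\bibitem{Ramm} A. G. Ramm, {\it Dynamical Systems Method for Solving Operator Equations}, Elsevier, 2007.

\bibitem{Sh} D. Showalter, Representation and computation of the pseudoinverse, Proc. Amer. Math. Soc. 18 (1967), 584--586.

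\bibitem{Ta} L. V. Taikov, Divergence of Fourier series of continuous functions under the rearrangement of a trigonometric system, Dokl. Akad. Nauk SSSR 150 (1963), 262--265.

\bibitem{Wi} N. Wiener, The ergodic theorem, Duke Math. J. 5 (1939), 1--18.

\bibitem{Za} Z. Zahorski, Une s\'erie de Fourier permut\'ee d'une fonction de classe $L^2$ divergente presque partout, C. R. Acad. Sci. Paris 251 (1960), 501--503.

\bibitem{Zy} A. Zygmund, {\it Trigonometric Series}, Vol.~II, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
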